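\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE Density Level Sets and Sphere Packings\\[1mm] in Data Filtering by $\ell_0$-Norm Regularization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Least squares clustering with a weighted $\ell_0$-norm penalty was proposed as a data filter on the heuristic ground that its output reflects the local density of the samples. This link is proved and made exact, for $m$ independent samples from a continuous, compactly supported density $f$ on $\R^n$, $n\ge2$, and Gaussian weights whose bandwidth satisfies $h\to0$ and $mh^n/\log m\to\infty$. With penalty parameter $\theta_n/(tmh^{n-2})$, where $\theta_n$ is an explicit constant, large clusters form asymptotically where $f>t$ and not where $f<t$. This holds for global minimizers and for partitions found by a polynomial-time local search. Single linkage on the centroids of the large clusters then recovers the cluster tree. For $n\ge3$, H\"older densities of exponent at most one and a suitable bandwidth, the error in the level has the optimal order of uniform density estimation. For global minimizers, the local mean square displacement of the samples follows a universal function of $f/t$, strictly increasing above the threshold. For $n\ge3$ the transition is discontinuous: as $m\to\infty$ and then $f/t\downarrow1$, the large clusters become congruent balls, and the fraction of samples they contain tends to the optimal sphere packing density of $\R^n$.
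\end{abstract}

\section{Motivation}\label{sec:motivation}
When the samples $x_1,\dots,x_m\in\R^n$ are drawn from a density $f$, a classical goal of cluster analysis is to find the connected components of the level sets $\{f\ge t\}$. As $t$ varies, these components form the cluster tree. Hartigan~\cite{hartigan} showed that single linkage recovers this tree on the line, but not in dimension $n\ge2$.

Fusion methods~\cite{pelckmans,hocking,lindsten,pan} start from a different idea. Each sample receives its own centroid $z_i$, and one solves
\begin{equation}\label{model}
\min_{z\in\R^{mn}}\ \sum_{i=1}^m\norm{x_i-z_i}^2+\lambda\sum_{i<j}w_{ij}P(z_i-z_j).
\end{equation}
Cristofari~\cite{cristofari} used Gaussian weights with the $\ell_0$-norm penalty $P_0$, equal to $0$ at the origin and to $1$ elsewhere, and with its smooth approximation $P_\alpha(y)=1-e^{-\alpha\norm y^2}$. That paper treats~\eqref{model} as a filter, whose output is passed to another clustering algorithm, and reports large improvements for single linkage. The explanation offered is that the centroids describe the local density of the data. However, the theorem of~\cite{cristofari} concerns the limit $\alpha\to\infty$ on a fixed data set. It does not say what the filter measures, or what a given value of $\lambda$ means.

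To the best of our knowledge, the later literature does not answer these questions either. Guarantees for $\ell_0$-norm penalties concern well separated centroids~\cite{wu} or signals that are close to piecewise constant~\cite{fan}. For convex penalties, the population limit on the line was found in~\cite{radchenko}, and Dunlap and Mourrat~\cite{dunlap} showed that localized weights separate disjoint components of the support. Continuum limits of related graph functionals are studied in~\cite{garcia,caroccia}. In~\cite{dunlap,garcia}, the penalty is scaled so as to become a surface energy, which corresponds to $\lambda$ of order $1/(mh^{n+1})$ for a bandwidth $h$.

Here, we show that the $\ell_0$-norm model measures the density when $\lambda$ is smaller than this by a factor $h^3$. We assume that $n\ge2$, that $f$ is continuous with compact support, and that $h\to0$ and $mh^n/\log m\to\infty$. For an explicit constant $\theta_n$, with $\theta_2=1/\pi$, the penalty parameter corresponds to the density level
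\[
t=\frac{\theta_n}{\lambda\,m\,h^{n-2}},
\]
in the following three senses.
\begin{itemize}
\item Large clusters appear throughout $\{f>t\}$ and nowhere in $\{f<t\}$, up to an explicit vanishing error in the level (Theorem~\ref{th:threshold}). So, once the small clusters are discarded, the filter makes single linkage consistent in the dimensions where it fails on raw data (Corollary~\ref{cor:tree}). A local search is enough for this.
\item For global minimizers, the mean of $\norm{x_i-z_i}^2/h^2$ near a point $x$ follows a universal function of $f(x)/t$ (Theorem~\ref{th:law}). One global minimizer therefore determines $\max\{f,t\}$ in the limit (Corollary~\ref{cor:density}). This also holds for the smooth problem if $\alpha h^2\to\infty$.
\item For $n\ge3$, where $f$ is slightly larger than $t$, the large clusters of every global minimizer of the $\ell_0$-norm problem form a nearly optimal sphere packing (Theorem~\ref{th:packing}).
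\end{itemize}

Consistent estimators of the cluster tree are already known, and we do not improve their rates~\cite{chaudhuri,wang}. They compare a count of neighbors with a threshold that sets the level. In~\eqref{model} the level comes from a phase transition of the optimization problem itself. Our tools are the Riesz rearrangement inequality~\cite{lieb}, standard empirical process bounds, and the superadditivity and convexity arguments used for thermodynamic limits~\cite{ruelle}. Optimal packings of balls have appeared before as limits of a different partition problem, in the work of Bogosel, Bucur and Fragal\`a on Cheeger clusters~\cite{bogosel}.

Section~\ref{sec:model} introduces the model and analyzes its continuum counterpart. Section~\ref{sec:filter} gives the filtering method and proves that it recovers the level sets. Section~\ref{sec:structure} describes the global minimizers, and Section~\ref{sec:conclusions} concludes.

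Throughout, $\norm\cdot$ is the Euclidean or the $L^2$ norm, $\B(p,R)$ is the closed ball with center $p$ and radius $R$, and $B_R=\B(0,R)$. We write $\abs S$ for the cardinality of an index set and $\abs A$ for the volume of $A\subset\R^n$. An event holds \emph{with high probability} if its probability tends to $1$ as $m\to\infty$. The letter $K$ denotes positive constants, independent of $m$, that may change from line to line.

\section{The Model}\label{sec:model}
In this section, we rewrite the $\ell_0$-norm problem in terms of partitions. Then, we study the problem obtained when the samples are replaced by Lebesgue measure.

\subsection{The $\ell_0$-Regularized Problem on a Random Sample}
The following assumptions hold in the whole paper. The dimension $n\ge2$ is fixed. The samples $x_1,\dots,x_m$ are independent, with a continuous and compactly supported density $f$. The weights are
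\[
w_{ij}=e^{-\norm{x_i-x_j}^2/h^2},\qquad\text{where}\quad h=h_m\to0,\qquad N:=mh^n,\qquad N/\log m\to\infty .
\]
We set $y_i=x_i/h$. We denote by $\omega$ the modulus of continuity of $f$, which satisfies $\omega(Kh)\le(K+1)\omega(h)$.

For an index set $C$, let $z_C$ be the mean of $\{x_i\}_{i\in C}$, and define
\[
V(C)=\sum_{i\in C}\norm{x_i-z_C}^2,\qquad W(C)=\sum_{i,j\in C,\ i<j}w_{ij},\qquad \Gamma(C)=\lambda W(C)-V(C).
\]
We call $\Gamma(C)$ the \emph{gain} of $C$. It is zero for singletons and for the empty set. Grouping equal centroids, we see that~\eqref{model} with $P=P_0$ amounts to maximizing the total gain $\sum_C\Gamma(C)$ over the partitions of $\{1,\dots,m\}$, and then setting $z_i=z_C$ for $i\in C$.

\subsection{The Limit Problem}
For a bounded measurable set $A$ of positive volume, with barycenter $p_A$, define
\[
\V(A)=\int_A\norm{y-p_A}^2dy,\qquad \W(A)=\frac12\int_A\int_Ae^{-\norm{y-y'}^2}dy\,dy'.
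\]
Note that $\W(A)\le\pi^{n/2}\abs A/2$. Let
\begin{equation}\label{theta}
q(R)=\frac{\V(B_R)}{\W(B_R)},\qquad \theta_n=\inf_{R>0}q(R),\qquad \lambda(t)=\frac{\theta_nh^2}{tN}\quad(t>0).
\end{equation}
Near a point $x$, there are about $Nf(x)$ of the points $y_i$ per unit volume. So, for $\lambda=\lambda(t)$, the cluster made of the points $y_i\in A$ should have a gain close to $h^2Nf(x)\,[s\theta_n\W(A)-\V(A)]$, where $s=f(x)/t$. This leads us to define, for $s\ge0$,
\[
G(L,s)=\sup\ \sum_k\bigl[s\theta_n\W(A_k)-\V(A_k)\bigr],
\]
where the supremum is over the finite, possibly empty, families of disjoint sets $A_k\subseteq[0,L]^n$.

We have $0\le G(L,s)\le KsL^n$. Moreover, $G$ is non-decreasing in $L$, and $G(jL,s)\ge j^nG(L,s)$ for every positive integer $j$. Therefore,
\begin{equation}\label{E}
E(s):=\lim_{L\to\infty}\frac{G(L,s)}{L^n}=\sup_{L>0}\frac{G(L,s)}{L^n}.
\end{equation}
The functions $G(L,\cdot)/L^n$ are convex, with a common Lipschitz constant. Hence $E$ is convex and the convergence is locally uniform. Using the right derivative of $E$, we finally define
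\[
D_n(s)=sE'_+(s)-E(s)\quad(s\ge0),\qquad D_n(s)=0\quad(s<0).
\]
For $0\le s_1<s_2$, the slope of the chord of $E$ lies between $E'_+(s_1)$ and $E'_+(s_2)$. This gives
\begin{equation}\label{chord}
D_n(s_1)\le\frac{s_1E(s_2)-s_2E(s_1)}{s_2-s_1}\le D_n(s_2).
\end{equation}
In particular, $D_n$ is non-decreasing. It is also right-continuous, since $E'_+$ is.

\subsection{Properties of the Limit Problem}
We first identify the best ball, and then compare an arbitrary set with it.

\begin{lemma}\label{lem:ball}
If $n=2$, then $q$ is strictly increasing and $\theta_2=1/\pi$. If $n\ge3$, then $q(R)\to\infty$ as $R\to0$ and as $R\to\infty$, and $q$ has a unique minimizer $R_n$.
\end{lemma}
\begin{proof}
Let $U,U'$ be independent and uniform in $B_1$, and let $J(R)=\mathbb E\,e^{-R^2\norm{U-U'}^2}$. Since $\V(B_R)=\frac n{n+2}R^2\abs{B_R}$ and $\W(B_R)=\frac12\abs{B_R}^2J(R)$,
\[
q(R)=\frac{2n}{(n+2)\abs{B_1}}\,\frac{R^{2-n}}{J(R)}.
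\]
The function $J$ is strictly decreasing and $J(0)=1$. This settles the case $n=2$, and the limit at $0$ for $n\ge3$. The limit at infinity follows from $\W(B_R)\le\pi^{n/2}\abs{B_R}/2$.

For uniqueness, we use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{prekopa}. Let $\gamma(r)$ be the volume of the intersection of two unit balls whose centers are at distance $r\ge0$. It is log-concave and non-increasing. The density of $\log\norm{U-U'}$ is proportional to $e^{nv}\gamma(e^v)$, so it is log-concave too. Since $J(e^u)$ is the integral of $\exp(-e^{2u+2v})$ against this density, it is log-concave in $u$. Thus $\log q(e^u)$ is convex, and its minimizers form a compact interval. As the function is real analytic and not constant, this interval is a point.
\end{proof}

\begin{lemma}\label{lem:riesz}
Every bounded set $A$ of positive volume satisfies $\V(A)\ge\theta_n\W(A)$. If $n\ge3$, for every $\eps>0$ there exists $\kappa>0$ such that
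\begin{equation}\label{near}
\V(A)\le(1+\kappa)\theta_n\W(A)
\end{equation}
implies $\abs{A\,\triangle\,\B(p_A,R_n)}\le\eps$ and $\abs{\V(A)-\V(B_{R_n})}\le\eps$, and such that the barycenters of two disjoint sets satisfying~\eqref{near} are at distance at least $2(1-\eps)R_n$.
\end{lemma}
\begin{proof}
Let $A^*=\B(p_A,R)$ have the same volume as $A$. Then,
\begin{equation}\label{bathtub}
\V(A)-\V(A^*)=\int_{A\triangle A^*}\abs[\big]{\,\norm{y-p_A}^2-R^2}\,dy\ge0 .
\end{equation}
The Riesz rearrangement inequality~\cite[Theorem~3.7]{lieb} gives $\W(A)\le\W(A^*)$. Consequently,
\begin{equation}\label{chain}
\theta_n\W(A)\le\theta_n\W(A^*)\le\V(A^*)\le\V(A).
\end{equation}
If~\eqref{near} holds, then~\eqref{chain} yields $q(R)\le(1+\kappa)\theta_n$ and $\V(A)-\V(A^*)\le\kappa\V(A^*)$. By Lemma~\ref{lem:ball}, $R\to R_n$ as $\kappa\to0$, uniformly in $A$. Outside a thin shell around $\partial A^*$, the integrand in~\eqref{bathtub} is bounded away from zero. So $\abs{A\triangle A^*}\to0$ uniformly, and the first two estimates follow. Finally, for two disjoint sets, the volume of the intersection of the corresponding balls of radius $R_n$ is at most the sum of the two symmetric differences. Hence it tends to zero with $\kappa$, which proves the last claim.
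\end{proof}

Let $\Delta_n$ be the optimal sphere packing density, that is, the limit as $L\to\infty$ of the largest fraction of $[0,L]^n$ that can be filled with non-overlapping unit balls.

\begin{proposition}\label{prop:D}
The function $D_n$ vanishes for $s<1$ and is strictly increasing on $[1,\infty)$. Moreover,
\[
D_2(1)=0,\qquad D_n(1)=\Delta_n\,\frac{n}{n+2}R_n^2\quad\text{for }n\ge3 .
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:riesz}, $E=0$ on $[0,1]$. Thus $D_n(s)=0$ for $s<1$, and $D_n(1)=E'_+(1)$. For $s>1$, some ball has $s\theta_n\W>\V$, so $E(s)>0$ by~\eqref{E}. Then~\eqref{chord} gives $D_n(s)\ge E(s)/(s-1)>0$.

Assume by contradiction that $D_n(s_1)=D_n(s_2)=\bar d$ with $1\le s_1<s_2$, so that $\bar d>0$. By~\eqref{chord}, the chord of $E$ over $[s_1,s_2]$ has slope $E'_+(s_1)$. So $E$ is affine on this interval, with constant term $-\bar d$. Let $\bar s$ be the midpoint. Take families $\{A_k\}$ in cubes of side $L\to\infty$ whose value at $\bar s$, per unit volume, tends to $E(\bar s)$. Set
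\[
V_L=\frac1{L^n}\sum_k\V(A_k),\qquad W_L(\xi)=\frac{\xi^n}{2L^n}\sum_k\int_{A_k}\int_{A_k}e^{-\xi^2\norm{y-y'}^2}dy\,dy'.
\]
Dilating a family and its cube by the factor $\xi$, we obtain from~\eqref{E}
\begin{equation}\label{dilate}
s\theta_nW_L(\xi)-\xi^2V_L\le E(s),\qquad\forall s\ge0,\quad\forall\xi>0 .
\end{equation}
Since the sets are disjoint, $W_L$ and its first two derivatives are bounded on $[1/2,2]$, uniformly in $L$. Then $V_L$ is bounded too. Along a subsequence, $V_L\to\bar V$, $W_L(1)\to\bar W$ and $W_L'(1)\to\bar W'$. The affine function $s\theta_n\bar W-\bar V$ lies below $E$ and touches it at $\bar s$. So it equals $E$ on $[s_1,s_2]$, and $\bar V=\bar d$. Expanding~\eqref{dilate} at $\xi=1$ and passing to the limit,
\[
(\xi-1)(s\theta_n\bar W'-2\bar d)\le K(\xi-1)^2,\qquad\forall s\in[s_1,s_2],\quad\forall\xi\in[1/2,2].
\]
Hence $s\theta_n\bar W'=2\bar d$ for all $s\in[s_1,s_2]$, which contradicts $\bar d>0$.

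It remains to compute $E'_+(1)$. In the definition of $G(L,s)$ we can keep only the sets with $\V(A)\le s\theta_n\W(A)$. By Lemma~\ref{lem:riesz}, for $s>1$ each of them contributes at most
\[
(s-1)\theta_n\W(A)\le(s-1)\V(A).
\]
\begin{itemize}
\item Let $n=2$. By~\eqref{chain} and Lemma~\ref{lem:ball}, the volumes of these sets tend to zero uniformly as $s\downarrow1$. Since $\W(A)\le\abs A^2/2$, we get $E(s)=o(s-1)$.
\item Let $n\ge3$ and $B=B_{R_n}$. Packings of copies of $B$ show that $E(s)\ge(s-1)\Delta_n\V(B)/\abs B$. Conversely, fix $\eps\in(0,1)$ and let $1<s\le1+\kappa$, with $\kappa$ as in Lemma~\ref{lem:riesz}. The balls of radius $(1-\eps)R_n$ around the barycenters do not overlap, and they lie in a cube of side $L+2R_n$. Therefore,
\[
E(s)\le(s-1)\,\frac{\Delta_n}{(1-\eps)^n\abs B}\,\bigl(\V(B)+\eps\bigr).
\]
Letting $\eps\to0$, we obtain $E'_+(1)=\Delta_n\V(B)/\abs B=\Delta_n\,nR_n^2/(n+2)$.\qedhere
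\end{itemize}
\end{proof}

\section{The Data Filtering Method}\label{sec:filter}
In this section, we show that $\lambda(t)$ selects the level set $\{f\ge t\}$. Only the following weak form of optimality is needed.

\begin{definition}
A partition is \emph{stable} if neither of these moves can increase its total gain by more than $\lambda$:
\begin{enumerate}[(a)]
\item splitting one cluster into singletons;
\item taking all the samples in a ball $\B(x_i,r)$, $r\ge0$, out of their clusters and making them a new cluster.
\end{enumerate}
A cluster is \emph{large} if it contains at least $k_m=\sqrt{N\log m}$ samples.
\end{definition}

Every global minimizer of the $\ell_0$-norm problem gives a stable partition. The method is summarized in \textbf{Algorithm~1}:
\begin{enumerate}[1.]
\setlength\itemsep{0.1em}
\item Given the samples, a bandwidth $h$, a level $t$ and a radius $\rho$, set $\lambda=\lambda(t)$
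\item Compute a stable partition
\item Keep the centroids $z_C$ of the large clusters
\item Apply single linkage to them, joining centroids at distance at most $2\rho$
\item Give to each sample within distance $\rho$ of a kept centroid the label of that centroid
\end{enumerate}
The labels correspond to the connected components of $\hat L_t=\bigcup_{C\text{ large}}\B(z_C,\rho)$.

For Step~2, one can start from the singletons and make a move as long as one gains more than $\lambda$. The total gain starts at $0$ and never exceeds $\lambda m^2/2$. So at most $m^2/2$ moves are made, each chosen among at most $m^2+m$ candidates, and the number of arithmetic operations is polynomial.

\subsection{Uniform Estimates on the Samples}
Define $\Phi(y)=(4/\pi)^{n/4}e^{-2\norm{\,\cdot\,-y}^2}\in L^2(\R^n)$. Then $\langle\Phi(y),\Phi(y')\rangle=e^{-\norm{y-y'}^2}$, so that
\begin{equation}\label{feature}
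\norm[\Big]{\sum_{i\in C}\Phi(y_i)}^2=2W(C)+\abs C,\qquad \norm[\Big]{\int_A\Phi(y)\,dy}^2=2\W(A).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\Lambda>0$. There is a constant $K$, depending only on $n$ in~(i) and only on $n$, $\Lambda$ and $\max f$ in~(ii), such that with high probability:
\begin{enumerate}[(i)]
\item for every ball or axis-parallel box $B$, setting $\mu_B=m\int_Bf$,
\[
\abs[\big]{\,\abs{\{i:x_i\in B\}}-\mu_B}\le K\bigl(\sqrt{\mu_B\log m}+\log m\bigr);
\]
\item for every $p\in\R^n$ and $u\in L^2(\R^n)$ with $\norm u\le\Lambda$, the function $\psi(y)=\max\{0,\langle u,\Phi(y)\rangle-\norm{y-p}^2\}$ satisfies
\[
\sum_{i=1}^m\psi(y_i)\le N\int\psi(y)f(hy)\,dy+K\sqrt{N\log m}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Point~(i) is the relative deviation bound for classes of finite Vapnik--Chervonenkis dimension; see~\cite[Theorem~5.1]{boucheron}.

To prove~(ii), we restrict $p$ to a unit lattice cube with center $p_0$. The functions $\psi$ take values in $[0,\Lambda]$ and vanish outside $B=\B(p_0,\sqrt\Lambda+\sqrt n)$. The expected number of points $y_i$ in $B$ is at most $KN$. Let $Z=\sup_\psi\abs{\sum_i(\psi(y_i)-\mathbb E\psi(y_i))}$. By symmetrization and the contraction principle~\cite[Theorem~4.12]{ledoux}, with independent random signs $\sigma_i$,
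\[
\mathbb EZ\le4\,\mathbb E\sup_{u,p}\ \abs[\Big]{\sum_{y_i\in B}\sigma_i\bigl(\langle u,\Phi(y_i)\rangle-\norm{y_i-p}^2\bigr)}.
\]
The term in parentheses is the inner product of the two vectors
\[
\bigl(u,\ 2(p-p_0),\ -1,\ -\norm{p-p_0}^2\bigr)\qquad\text{and}\qquad\bigl(\Phi(y_i),\ y_i-p_0,\ \norm{y_i-p_0}^2,\ 1\bigr),
\]
whose norms are bounded. The Cauchy--Schwarz inequality then gives $\mathbb EZ\le K\sqrt N$. Each sum $\sum_i\psi(y_i)$ has variance at most $KN$. So Talagrand's concentration inequality, in the form of~\cite{bousquet}, gives
\[
\mathbb P\bigl(Z>2\,\mathbb EZ+K(\sqrt{Nv}+v)\bigr)\le e^{-v},\qquad\forall v>0.
\]
We take $v=3\log m$. Since $f$ has compact support, only $O(h^{-n})=O(m)$ cubes matter, and a union bound concludes the proof.
\end{proof}

By point~(i), a ball $B$ contains at most $2\mu_B+K\log m$ samples. A Gaussian is a mixture of indicators of balls, and $f$ is uniformly continuous. So, on the same event and uniformly in $i$,
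\begin{equation}\label{degree}
\sum_{j=1}^mw_{ij}\le\sum_{j=1}^me^{-\norm{y_i-y_j}^2/2}\le KNf(x_i)+o(N),
\end{equation}
where $w_{ii}=1$ and $K$ depends only on $n$.

\subsection{Recovery of the Level Sets}
Let $\eps_m=\omega(h)+\delta$, where
\[
\delta=(\log m/N)^{1/2}\quad\text{if }n\ge3,\qquad \delta=(\log m/N)^{1/4}\quad\text{if }n=2 .
\]

\begin{theorem}\label{th:threshold}
Let $0<t_0<t_1$. There is a constant $K_0$, depending only on $n$, $t_0$, $t_1$ and $\max f$, such that with high probability the following holds for every $t\in[t_0,t_1]$ and every partition that is stable for $\lambda=\lambda(t)$.
\begin{enumerate}[(i)]
\item Every sample is within distance $K_0h$ of its centroid. If $n\ge3$, every cluster has either at most $K_0\log m$ or at least $N/K_0$ samples.
\item Every large cluster $C$ satisfies $f(z_C)\ge t-K_0\eps_m$.
\item Every point $x$ with $f(x)\ge t+K_0\eps_m$ is within distance $K_0h$ of the centroid of a large cluster.
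\end{enumerate}
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:sample}, with $m$ large and $\Lambda$ chosen below. The samples are almost surely distinct, and $\lambda$ is of order $h^2/N$ uniformly in $t$.

\emph{Point (i).} Let $i\in C$ with $\abs C\ge2$. Removing $i$ decreases $V(C)$ by $\frac{\abs C}{\abs C-1}\norm{x_i-z_C}^2$. Move~(b) with $r=0$ and~\eqref{degree} then give
\begin{equation}\label{radius}
\norm{x_i-z_C}^2\le\lambda\sum_{j\in C}w_{ij}\le\min\{\lambda\abs C,\ K_1^2h^2\}
\end{equation}
for a constant $K_1$. Counting the samples in the two balls given by~\eqref{radius}, we obtain
\[
\abs C\le K_2N\qquad\text{and}\qquad\abs C\le KN(\abs C/N)^{n/2}+K\log m .
\]
If $\abs C>2K\log m$, the second inequality yields $(\abs C/N)^{n/2-1}\ge1/(2K)$. This proves~(i).

\emph{Point (ii).} Let $C$ be large and $p=z_C/h$. Set $\Lambda=2\theta_nK_2/t_0$. Let $\bar f$ be the larger of $t/2$ and the maximum of $f$ on $\B(z_C,(K_1+\sqrt\Lambda)h)$. It is enough to prove that $\bar f\ge t-K\delta$, because then $\bar f>t/2$ and so $\bar f\le f(z_C)+K\omega(h)$. By move~(a),
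\begin{equation}\label{dissolve}
\frac{V(C)}{h^2}\le\frac{\theta_n}{tN}\bigl(W(C)+1\bigr).
\end{equation}

First, let $n=2$. Denote by $c(r)$ the number of indices $i\in C$ with $\norm{y_i-p}\le r$. By~\eqref{radius} and Lemma~\ref{lem:sample}(i), we have $c(r)\le\pi N\bar fr^2+K\sqrt{\abs C\log m}$ whenever $\pi N\bar fr^2\le\abs C$. Since $\sqrt{\log m/\abs C}\le\delta$,
\[
\frac{V(C)}{h^2}\ge\int_0^{\abs C/(\pi N\bar f)}\bigl(\abs C-c(\sqrt v)\bigr)dv\ge\frac{\abs C^2}{2\pi N\bar f}\,(1-K\delta).
\]
The right-hand side of~\eqref{dissolve} is at most $\abs C^2/(2\pi Nt)$. Hence $\bar f\ge t(1-K\delta)$.

Now, let $n\ge3$. Define $F=\sum_{i\in C}\Phi(y_i)$ and $u=\theta_nF/(N\bar f)$. By point~(i) and~\eqref{radius},
\[
N^2/K\le e^{-4K_1^2}\abs C^2\le\norm F^2\le K_2^2N^2 .
\]
In particular, $\norm u\le\Lambda$. Let $\psi$ be the function of Lemma~\ref{lem:sample}(ii). From~\eqref{feature} and~\eqref{dissolve},
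\begin{equation}\label{psi1}
\sum_{i=1}^m\psi(y_i)\ge\langle u,F\rangle-\frac{V(C)}{h^2}\ge\frac{\theta_n\norm F^2}{N}\Bigl(\frac1{\bar f}-\frac1{2t}\Bigr).
\end{equation}
On the other hand, applying~\eqref{feature} and Lemma~\ref{lem:riesz} to $A=\{\psi>0\}\subseteq\B(p,\sqrt\Lambda)$,
\[
\int\psi\le\norm u\sqrt{2\W(A)}-\theta_n\W(A)\le\frac{\norm u^2}{2\theta_n}.
\]
So, Lemma~\ref{lem:sample}(ii) gives
\begin{equation}\label{psi2}
\sum_{i=1}^m\psi(y_i)\le\frac{\theta_n\norm F^2}{2N\bar f}+KN\delta .
\end{equation}
From~\eqref{psi1}, \eqref{psi2} and $\norm F^2\ge N^2/K$, we get $1/\bar f-1/t\le K\delta$. This proves~(ii).

\emph{Point (iii).} Let $f(x)\ge t+\eps_m$. Then $f\ge t_0$ on $\B(x,h)$, so this ball contains a sample $x_l$. Let $S$ be the set of indices of the samples in $\B(x_l,Rh)$, where $R=R_n$ if $n\ge3$ and $R=\sqrt\delta$ if $n=2$. If $S$ meets a large cluster, then its centroid is within distance $(1+R+K_1)h$ of $x$. So we assume that $S$ meets no large cluster, and we show that $f(x)\le t+K\eps_m$.

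For every cluster $C$ we have $\Gamma(C\setminus S)\ge\Gamma(C)-\lambda\abs{C\cap S}(\abs C-1)$. Thus, move~(b) gives
\begin{equation}\label{upperS}
\Gamma(S)\le\lambda k_m\abs S\le K\delta\,h^2N\,\V(B_R).
\end{equation}
Here we used $\abs S\le KNR^n$, together with $k_m=N\delta$ if $n\ge3$, and with $k_m=N\delta^2$ and $\V(B_R)=\pi\delta^2/2$ if $n=2$.

By Lemma~\ref{lem:sample}(i), for every $r\le R$ the number of points $y_i$ in $\B(y_l,r)$ is
\begin{equation}\label{counts}
Nf(x)\abs{B_r}+O(NR^n\eps_m).
\end{equation}
Integrating over the radii, we obtain
\begin{equation}\label{VS}
V(S)\le\sum_{i\in S}\norm{x_i-x_l}^2\le h^2Nf(x)\V(B_R)(1+K\eps_m).
\end{equation}
We claim that
\begin{equation}\label{WS}
\theta_nW(S)\ge N^2f(x)^2\,\V(B_R)(1-K\eps_m).
\end{equation}
If $n=2$, this follows from~\eqref{counts}, from $\theta_2=1/\pi$ and from $W(S)\ge e^{-4R^2}\abs S(\abs S-1)/2$. If $n\ge3$, let $g=\int_{\B(y_l,R)}\Phi(y)\,dy$. The function $\langle g,\Phi(y)\rangle$ is a bounded non-increasing function of $\norm{y-y_l}$. So~\eqref{counts} gives
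\[
\Bigl\langle g,\sum_{i\in S}\Phi(y_i)\Bigr\rangle=Nf(x)\norm g^2+O(N\eps_m).
\]
Then~\eqref{WS} follows from the Cauchy--Schwarz inequality, \eqref{feature}, and $\theta_n\W(B_{R_n})=\V(B_{R_n})$.

Finally, \eqref{VS} and~\eqref{WS} yield
\[
\Gamma(S)\ge h^2Nf(x)\V(B_R)\Bigl(\frac{f(x)}t-1-K\eps_m\Bigr).
\]
Comparing with~\eqref{upperS}, we conclude that $f(x)\le t+K\eps_m$.
\end{proof}

\begin{remark}
For $n\ge3$, point~(i) shows that every size cutoff strictly between $K_0\log m$ and $N/K_0$ selects the same clusters. So the level $t$ is set by $\lambda$, and not by the choice of $k_m$.
\end{remark}

\begin{corollary}\label{cor:tree}
Let $K_0h\le\rho\to0$ and $\eps'_m=K_0\eps_m+\omega(\rho)$. With high probability, for every $t\in[t_0,t_1]$ and every stable partition,
\begin{equation}\label{sandwich}
\{f\ge t+\eps'_m\}\subseteq\hat L_t\subseteq\{f\ge t-\eps'_m\}.
\end{equation}
In particular:
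\begin{enumerate}[(i)]
\item let $A,A'$ be distinct components of $\{f\ge\tau\}$, with $t_0<\tau\le t_1$; for every $t<\tau$ close enough to $\tau$, with high probability Algorithm~1 gives one label to all the samples in $A$ and a different label to all the samples in $A'$;
\item if $n\ge3$, $f$ is H\"older continuous with exponent $\beta\in(0,1]$, $h=(\log m/m)^{1/(2\beta+n)}$ and $\rho=K_0h$, then $\eps'_m=O\bigl((\log m/m)^{\beta/(2\beta+n)}\bigr)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The inclusions follow from Theorem~\ref{th:threshold}, and~(ii) follows by substitution. To prove~(i), recall that a decreasing intersection of compact connected sets is connected. Hence $A$ and $A'$ lie in different components of $\{f\ge\tau'\}$ for some $\tau'\in(t_0,\tau)$. For $t\in(\tau',\tau)$ and large $m$, \eqref{sandwich} gives $A\cup A'\subseteq\hat L_t\subseteq\{f\ge\tau'\}$.
\end{proof}

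Point~(i) is the separation property that Hartigan requires for consistency. The rate in point~(ii) is the optimal one for estimating a H\"older density in the uniform norm~\cite{stone}.

\section{Structure of the Global Minimizers}\label{sec:structure}
In this section, we describe what the filter does inside the level set. We fix $t>0$ and set $\lambda=\lambda(t)$. The penalty $P$ is either $P_0$, or $P_\alpha$ with $\alpha=\alpha_m$ and $\alpha h^2\to\infty$.

\subsection{The Local Displacement}
Fix a sequence $\ell=\ell_m\to0$ such that $L:=\ell/h\to\infty$. Let $Q(x)$ be the half-open axis-parallel cube with center $x$ and side $\ell$. Let $I=I(x)$ be the set of indices of the samples in $Q(x)$, and $M=\abs I$. The local mean square displacement is
\[
d(z;x)=\frac1{Mh^2}\sum_{i\in I}\norm{x_i-z_i}^2,
\]
with $d(z;x)=0$ if $I$ is empty. When $M>0$ and $\nu:=Nf(x)>0$, we also define
\[
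b(z;x)=\frac{\theta_n}{\nu M}\sum_{i,j\in I,\ i<j}w_{ij}\bigl(1-P(z_i-z_j)\bigr).
\]

\begin{lemma}\label{lem:limit}
Let $\eps_0,s_0>0$. On the event of Lemma~\ref{lem:sample}(i),
\[
\sup_z\ \bigl[s\,b(z;x)-d(z;x)\bigr]=E(s)+o(1),
\]
uniformly over $s\in[0,s_0]$ and over the points $x$ with $f(x)\ge\eps_0$.
\end{lemma}
\begin{proof}
Choose $\eta=\eta_m\to0$ such that $L/\eta$ is an integer and $N\eta^n/\log m\to\infty$. Divide $Q(x)/h$ into cubes of side $\eta$. By Lemma~\ref{lem:sample}(i), each contains $(1+o(1))\nu\eta^n$ of the points $y_i$. We split each small cube into measurable pieces $T_i$ of equal volume, one for each of its points. Then $\abs{T_i}=(1+o(1))/\nu$ and $M=(1+o(1))\nu L^n$. Moreover, for $y\in T_i$, $y'\in T_j$ and $p\in\R^n$,
\begin{equation}\label{pieces}
\begin{split}
\abs[\big]{\,\norm{y-p}^2-\norm{y_i-p}^2}&\le K\eta\bigl(1+\min\{\norm{y-p}^2,\norm{y_i-p}^2\}\bigr),\\
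\abs[\big]{e^{-\norm{y-y'}^2}-w_{ij}}&\le K\eta\,e^{-\norm{y-y'}^2/2}.
\end{split}
\end{equation}
The last bound integrates to $O(\eta L^n)$ over all pairs of pieces. Also, $W(I)\le K\nu M$ by~\eqref{degree}, so $b$ is bounded.

First, let $P=P_0$. The supremum in the statement equals $H/M$, where $H$ is the maximum of $\sum_C[s\theta_nW(C)/\nu-V(C)/h^2]$ over the partitions of $I$. Since $H\ge0$, an optimal partition has $\sum_CV(C)\le KMh^2$. By~\eqref{pieces}, the disjoint sets $A_C=\bigcup_{i\in C}T_i$ satisfy
\[
\sum_C\V(A_C)\le\frac1{\nu h^2}\sum_CV(C)+o(L^n),\qquad \sum_C\W(A_C)\ge\frac1{\nu^2}\sum_CW(C)-o(L^n).
\]
Hence $H\le\nu G(L,s)+o(M)$.

Conversely, take a family $\{A_k\}$ in $Q(x)/h$ with non-negative value, so that $\sum_k\V(A_k)\le KL^n$. Independently for each $i$, put $i$ in a cluster $C_k$ with probability $\abs{T_i\cap A_k}/\abs{T_i}$, and leave it alone with the remaining probability. We bound $V(C_k)$ by using the center $hp_{A_k}$. Then~\eqref{pieces} gives
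\[
\mathbb E\sum_k\frac{V(C_k)}{h^2}\le\nu\sum_k\V(A_k)+o(M),\qquad \mathbb E\sum_kW(C_k)\ge\nu^2\sum_k\W(A_k)-o(\nu M),
\]
where the missing diagonal terms $i=j$ account for only $O(M)$. Hence $H\ge\nu G(L,s)-o(M)$, and~\eqref{E} proves the claim for $P_0$.

Now, let $P=P_\alpha$. Since $P_\alpha\le P_0$, only the upper bound is needed. We can assume that $sb-d\ge0$, so that $d$ is bounded. Move each $z_i$ to the center of its cell in a uniformly shifted grid of mesh $\sigma=(h/\sqrt\alpha)^{1/2}$. Since $\sigma/h\to0$, this changes $d$ by $o(1)$. Two centroids at distance $r$ end in different cells with probability at most
\[
\min\{1,\sqrt n\,r/\sigma\}\le1-e^{-\alpha r^2}+o(1).
\]
The last inequality is uniform in $r$: as $\sigma\sqrt\alpha\to\infty$, the left-hand side is $o(1)$ for $r^2\le\sigma/\sqrt\alpha$, and $e^{-\alpha r^2}=o(1)$ otherwise. So, for some shift, the value of the rounded vector with $P_0$ is at least the value of $z$ with $P_\alpha$, minus $o(1)$.
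\end{proof}

The next theorem gives a precise meaning to the statement that the filter represents the local density.

\begin{theorem}\label{th:law}
Let $\lambda=\lambda(t)$, and let $P=P_0$, or $P=P_\alpha$ with $\alpha h^2\to\infty$. For every $\eps>0$, with high probability, every global minimizer $z$ of~\eqref{model} satisfies
\[
D_n\Bigl(\frac{f(x)}t-\eps\Bigr)-\eps\ \le\ d(z;x)\ \le\ D_n\Bigl(\frac{f(x)}t+\eps\Bigr)+\eps,\qquad\forall x\in\R^n .
\]
\end{theorem}
\begin{proof}
Setting $z_i=x_i$ for $i\in I$ cannot decrease the objective function. Since $0\le P\le1$, it follows that $Mh^2d(z;x)\le\lambda\sum_{i\in I}\sum_jw_{ij}$. Then $d(z;x)\le Kf(x)+o(1)$ by~\eqref{degree}. This proves the claim where $f(x)<\eps_0$, for a small enough $\eps_0\in(0,t)$.

Let $f(x)\ge\eps_0$ and $s=f(x)/t$, so that $\lambda=s\theta_nh^2/\nu$. Up to a constant, the terms of~\eqref{model} involving only indices of $I$ add up to $-Mh^2(sb-d)$. Changing $z$ on $I$ alters the other terms by at most $\lambda\sum_{i\in I}\sum_{j\notin I}w_{ij}$. If $y_i$ is at distance $r$ from the boundary of $Q(x)/h$, then $\sum_{j\notin I}w_{ij}\le KNe^{-r^2/2}$ by~\eqref{degree}. Only $o(M)$ indices have $r\le\sqrt L$, so the alteration is $o(Mh^2)$.

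By the optimality of $z$ and Lemma~\ref{lem:limit}, we obtain, for bounded $s'\ge0$,
\[
sb-d\ge E(s)-o(1),\qquad s'b-d\le E(s')+o(1).
\]
Eliminating $b$,
\[
(s'-s)\,d\le sE(s')-s'E(s)+o(1).
\]
With $s'=s+\eps$, relation~\eqref{chord} gives $d\le D_n(s+\eps)+o(1)$. With $s'=s-\eps\ge0$, it gives $d\ge D_n(s-\eps)-o(1)$. If $s<\eps$, the lower bound is trivial.
\end{proof}

\begin{corollary}\label{cor:density}
In the setting of Theorem~\ref{th:law}, let $\hat f(x)=t\,\inf\{s\ge1: D_n(s)\ge d(z;x)\}$. Then, for every $\eps>0$, with high probability $\sup_x\abs{\hat f(x)-\max\{f(x),t\}}\le\eps$.
\end{corollary}
\begin{proof}
Let $s=\max\{f(x)/t,1\}$ and $\eps'=\eps/t$. By Proposition~\ref{prop:D}, on a bounded part of $[1,\infty)$ the increments of $D_n$ over intervals of length $\eps'/2$ are bounded away from zero. So Theorem~\ref{th:law}, applied with a small enough tolerance, gives $d(z;x)<D_n(s+\eps')$, and also $d(z;x)>D_n(s-\eps')$ whenever $s-\eps'\ge1$.
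\end{proof}

\subsection{The Clusters Just Above the Threshold}
By Proposition~\ref{prop:D}, the function $D_n$ is continuous at the threshold in the plane, and it jumps when $n\ge3$. We now describe the clusters behind this jump.

\begin{theorem}\label{th:packing}
Let $n\ge3$, $P=P_0$ and $\lambda=\lambda(t)$. For every $\eps\in(0,1)$ there exists $\kappa>0$, depending only on $n$ and $\eps$, with the following property. For every $\kappa'\in(0,\kappa)$, with high probability, for every global minimizer and every $x$ with $1+\kappa'\le f(x)/t\le1+\kappa$:
\begin{enumerate}[(i)]
\item each large cluster $C$ with $z_C\in Q(x)$ differs from $\{i:x_i\in\B(z_C,R_nh)\}$ by at most $\eps\abs C$ indices;
\item the centroids of two such clusters are at distance at least $2(1-\eps)R_nh$;
\item the fraction of the samples of $Q(x)$ that belong to large clusters is within $\eps$ of $\Delta_n$.
\end{enumerate}
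\end{theorem}
\begin{proof}
Let $\eps_1>0$ be small in terms of $n$ and $\eps$. Choose $\kappa$ so that Lemma~\ref{lem:riesz} holds with $\eps_1$ and $2\kappa$, and so that $D_n(1+2\kappa)\le D_n(1)+\eps_1$.

We build the pieces $T_i$ as in Lemma~\ref{lem:limit}, in the cube with center $x$ and side $2\ell$. By Theorem~\ref{th:threshold}(i), a large cluster with $z_C\in Q(x)$ lies in this cube, has diameter $O(h)$, and has a size of order $N$. So, by~\eqref{pieces}, the set $A_C=\bigcup_{i\in C}T_i$ has barycenter $z_C/h+o(1)$, and
\[
\abs{A_C}=\frac{\abs C}\nu+o(1),\qquad\V(A_C)=\frac{V(C)}{\nu h^2}+o(1),\qquad\W(A_C)=\frac{W(C)}{\nu^2}+o(1)\ge\frac1K .
\]
In an optimal partition $\Gamma(C)\ge0$. Hence $\V(A_C)\le(1+2\kappa)\theta_n\W(A_C)$ for large $m$, and Lemma~\ref{lem:riesz} applies. Since the sets $A_C$ are disjoint, it gives~(ii).

Lemma~\ref{lem:riesz} also gives $\abs{A_C\triangle\B(z_C/h,R_n)}\le\eps_1+o(1)$. For an index counted in~(i), either $T_i$ lies in this symmetric difference, or $y_i$ is within distance $\sqrt n\,\eta$ of the boundary of the ball. So there are at most $\nu(\eps_1+o(1))$ such indices, which proves~(i).

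It remains to prove~(iii). The same estimates show that
\[
\frac{V(C)}{h^2\abs C}=\frac n{n+2}R_n^2+O(\eps_1)+o(1)
\]
for each of these clusters, with an implied constant depending only on $n$. By~\eqref{radius}, a sample outside the large clusters has $\norm{x_i-z_i}^2\le\lambda k_m=o(h^2)$. Only $o(M)$ samples of $Q(x)$ belong to clusters that are not contained in $Q(x)$, and their displacement is $O(h)$. Denoting by $\varphi$ the fraction in~(iii), we thus have
\[
d(z;x)=\varphi\,\frac n{n+2}R_n^2+O(\eps_1)+o(1).
\]
On the other hand, Theorem~\ref{th:law} with tolerance $\min\{\kappa',\eps_1\}$ gives $\abs{d(z;x)-D_n(1)}\le2\eps_1$. The value of $D_n(1)$ in Proposition~\ref{prop:D} now proves~(iii).
\end{proof}

\begin{remark}
Below the threshold there are no large clusters, by Theorem~\ref{th:threshold}. So the limiting fraction of samples in large clusters jumps from $0$ to $\Delta_n$. The jump equals $\pi/\sqrt{18}$ for $n=3$~\cite{hales}, $\pi^4/384$ for $n=8$~\cite{viazovska}, and $\pi^{12}/12!$ for $n=24$~\cite{cohn}.
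\end{remark}

\section{Conclusions}\label{sec:conclusions}
We have shown that, for random samples and Gaussian weights with $h\to0$ and $mh^n/\log m\to\infty$, the penalty parameter of the $\ell_0$-norm filter corresponds to an explicit density level. Stable partitions locate the level set, so that single linkage on the centroids of their large clusters recovers the cluster tree. Global minimizers also encode the density above that level, and for $n\ge3$ their clusters first appear as a nearly optimal sphere packing.

Our results do not cover a fixed bandwidth, the criterion used in~\cite{cristofari} to select $\lambda$, or the non-global solutions of the smooth problem that a Newton-type method may return. We also do not claim that the rate obtained in the plane is optimal.

\end{document}
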